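\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\lmin}{\ell_{\min}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\Jcl}{\mathcal{J}^{\mathrm{cl}}}
\newcommand{\I}{\mathbb{I}}

\title{The exact guaranteed level and worst-case cost\\ of MPC with a finite-tail cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constrained model predictive control (MPC) with prediction horizon $N$, where the terminal penalty is the unweighted cost of $M$ steps of a given feedback.
As in the analysis of K\"ohler and Allg\"ower (2021), the stage cost is positive definite, and near the origin the feedback satisfies the constraints and makes the stage cost decay like $C\rho^k$.
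We replace their sufficient conditions by exact ones.
For all $N,M\geq1$, we compute the supremum of the levels of the value function on which these assumptions guarantee stability with a uniform performance bound.
For every smaller level, we determine the worst-case closed-loop cost and its worst-case ratio to the infinite-horizon optimum.
The matching examples are smooth planar single-input systems with a quadratic stage cost.
For long tails, the guaranteed level grows linearly in $N+M$.
The horizon $N=1$ has a positive guaranteed level if and only if $C\rho^M<1$, and for some of these parameters $N=2$ has none.
\end{abstract}

\section{Introduction}
Closed-loop guarantees in model predictive control (MPC) usually come either from a terminal set with a local control Lyapunov function (CLF) or from a long prediction horizon \citep{rawlings}.
A third option, due to \citet{magni}, is to simulate a locally stabilizing feedback for $M$ steps beyond the prediction horizon $N$ and to use the accumulated cost as the terminal penalty.
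This finite-tail cost needs no offline design other than the feedback.
To choose $N$ and $M$, one would like to know which region of attraction and which performance follow from the decay bound of that feedback.
This paper answers the question in the worst case over all systems satisfying the bound.

\subsubsection*{Related work}
For MPC without terminal ingredients, \citet{tuna} and \citet{gr} derived horizon bounds from cost controllability.
\citet{gruene} and \citet{gpsw} sharpened them using a linear program (LP).
\citet{gruene} also turned worst-case cost sequences into systems that MPC fails to stabilize.
When the assumptions hold only locally, guarantees are obtained on sublevel sets of the value function \citep{limon,boccia}.

\citet{ka} applied these tools to the finite-tail cost.
Their main theorem, recalled in Section~\ref{sec:form}, gives a sufficient horizon for stability on a prescribed sublevel set, together with a suboptimality bound.
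\citet{kzg} extended the LP analysis to general terminal costs, including finite tails.
They work with global assumptions and without state constraints, and their tightness statements concern the one-step decrease of the value function.
Their Remark~1 notes that LP bounds can be combined with sublevel-set arguments.

More recently, \citet{k26} showed that a sufficiently large weight turns the tail into a CLF when $C\rho^M<1$.
\citet{perez} obtained sufficient regions of attraction for a weighted tail that is optimized online.
Both works modify the controller.
\citet{bahari} characterized cost descent for a given system by comparing the value functions of consecutive horizons.
To our knowledge, neither the largest guaranteed sublevel set nor the worst-case closed-loop cost of finite-tail cost MPC has been determined.

\subsubsection*{Contribution}
We keep the controller and the local assumptions of \citet{ka}.
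From $N$, $M$ and the constants $(C,\rho,\epsilon)$ of these assumptions, scalar recursions give a level $V^\star$ and two functions $J$ and $L$.
Theorem~\ref{thm:main} proves recursive feasibility and asymptotic stability on the sublevel set of any level $\Vb<V^\star$, with suboptimality ratio at most $J(\Vb)/L(\Vb)$.
Theorem~\ref{thm:sharp} shows that this ratio cannot be lowered, and that the conclusions fail in general for every $\Vb>V^\star$.
We make no claim at the level $\Vb=V^\star$ itself.

Three consequences are stated in Corollary~\ref{cor:explicit}.
On small sublevel sets, the optimal suboptimality index has a closed form, which improves on the global bound of \citet{kzg} as well.
For long tails, $V^\star=(N+M-\Delta)\epsilon$ with an explicit constant $\Delta$, whereas the level certified by \citet{ka} stays bounded as $M\to\infty$.
Finally, the guarantee is not monotone in the horizon: it can hold for $N=1$ and fail for $N=2$.

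\subsubsection*{Notation}
We write $\I_{[a,b]}$ for the integers in $[a,b]$ and $\I_{\geq a}$ for the integers not smaller than $a$.
The norm $\|\cdot\|$ is Euclidean, and $\mathcal K_\infty$ is the usual class of comparison functions.
For a map $\Psi$, the $t$-th iterate is $\Psi^t$.

\section{Finite-tail cost MPC}
This section fixes the system class (Sec.~\ref{sec:setup}), the feedback (Sec.~\ref{sec:feedback}) and the controller (Sec.~\ref{sec:form}).

\subsection{Setup}\label{sec:setup}
The system is $x(t+1)=f(x(t),u(t))$, $x(0)=x_0$, with state in $\mathbb X=\mathbb R^n$ and input in a compact set $\mathbb U\subset\mathbb R^m$.
The constraints are $(x(t),u(t))\in\mathbb Z$, where $\mathbb Z\subseteq\mathbb X\times\mathbb U$ is closed and has the origin in its interior.
The dynamics $f$ and the stage cost $\ell\geq0$ are continuous, and $f(0,0)=0$.
Let $\lmin(x):=\min_{u\in\mathbb U}\ell(x,u)$.
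Let $V_\infty(x)$ be the infimum of the infinite-horizon cost over all trajectories from $x$ that satisfy the constraints.

\begin{assum}[Positive definite stage cost]\label{ass:cost}
We have $\ell(0,0)=0$, and some $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ satisfy $\underline\alpha(\|x\|)\leq\lmin(x)\leq\overline\alpha(\|x\|)$ on $\mathbb X$.
\end{assum}

\subsection{Stabilizing feedback}\label{sec:feedback}
Let $\kappa:\mathbb X\to\mathbb U$ be continuous and put $\ell_\kappa(x):=\ell(x,\kappa(x))$.
Denote by $\phi(k,x)$ the state reached from $x$ after $k$ steps under $\kappa$.

\begin{assum}[Local exponential decay]\label{ass:fb}
For given $C\geq1$, $\rho\in(0,1)$ and $\epsilon>0$, the inequality $\lmin(x)\leq\epsilon$ implies
\[
\ell_\kappa(\phi(k,x))\leq C\rho^k\lmin(x),\qquad \big(\phi(k,x),\kappa(\phi(k,x))\big)\in\mathbb Z,\qquad k\in\I_{\geq0}.
\]
\end{assum}
A feedback that satisfies this with $\rho=0$ also satisfies it with every $\rho\in(0,1)$.
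We abbreviate
\[
\gamma_k:=C\frac{1-\rho^k}{1-\rho},\qquad \gamma:=\frac{C}{1-\rho},\qquad \rho_\gamma:=1-\frac1\gamma,\qquad c_M:=\frac{C\rho^M(1-\rho)}{1-\rho^M}.
\]

\subsection{MPC formulation}\label{sec:form}
Fix $N,M\in\I_{\geq1}$ and let $H:=N+M$.
The finite-tail cost is $V_{0,M}(x):=\sum_{k=0}^{M-1}\ell_\kappa(\phi(k,x))$ if these $M$ steps satisfy the constraints, and $V_{0,M}(x):=\infty$ otherwise.
The value functions of the $k$-step problems with this terminal penalty obey
\begin{equation}\label{eq:DP}
V_{k+1,M}(x)=\min_{u:\,(x,u)\in\mathbb Z}\ \ell(x,u)+V_{k,M}(f(x,u)),\qquad k\in\I_{\geq0}.
\end{equation}
The value $\infty$ means infeasibility.
Finite minima are attained by compactness and continuity.
At time $t$, the MPC applies any minimizer $u(t)$ of \eqref{eq:DP} with $k=N-1$ and $x=x(t)$.
We write
\[
\Jcl(x_0):=\sum_{t=0}^\infty\ell(x(t),u(t)),\qquad \mathbb X_{\Vb}:=\{x\in\mathbb X\mid V_{N,M}(x)\leq\Vb\}.
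\]

The result we improve is the following.
With $N_0:=\lceil\max\{0,\Vb/\epsilon-\gamma\}\rceil$, \citet{ka} prove recursive feasibility and asymptotic stability on $\mathbb X_{\Vb}$ if
\begin{equation}\label{eq:oldN}
N>N_0+\frac{\log\max\{1,\ \min\{\gamma,\Vb/\epsilon\},\ \gamma c_M\}}{\log(1/\rho_\gamma)}.
\end{equation}
They also prove $\Jcl(x_0)\leq V_{N,M}(x_0)/\epsilon_{N,M}\leq V_\infty(x_0)/\alpha_{N,M}$, where
\begin{equation}\label{eq:oldalpha}
\epsilon_{N,M}=1-\gamma c_M\rho_\gamma^{N-N_0},\qquad \alpha_{N,M}=\frac{\epsilon_{N,M}}{1+\gamma\rho_\gamma^{N-N_0}}.
\end{equation}

\section{Theoretical analysis}
Propositions~\ref{prop:basic}--\ref{prop:L} relate the value functions to scalar recursions.
Theorem~\ref{thm:main} derives the closed-loop guarantees from them, and Theorem~\ref{thm:sharp} is its converse.

\subsection{Bounds on the value function}
For $k\in\I_{\geq1}$ and $r\in\mathbb R$, define
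\[
\sigma_k(r):=\min\{\epsilon,r/\gamma_k\},\qquad g_k(r):=r-\sigma_k(r).
\]
Each $g_k$ is convex and nondecreasing, with $g_k(0)=0$.
For $k\geq2$ we have $\gamma_k>1$, so $g_k$ is strictly increasing, with inverse $g_k^{-1}(r)=r+\min\{\epsilon,r/(\gamma_k-1)\}$.
The first proposition is local cost controllability in the form we need.

\begin{prop}\label{prop:basic}
Let Assumption~\ref{ass:fb} hold, and let $k\in\I_{\geq0}$ and $x\in\mathbb X$.
If $\lmin(x)\leq\epsilon$, then $V_{k,M}(x)\leq\gamma_{k+M}\lmin(x)$.
Consequently, $\lmin(x)\geq\sigma_{k+M}(r)$ for every real number $r\leq V_{k,M}(x)$.
\end{prop}
\begin{proof}
If $\lmin(x)\leq\epsilon$, applying $\kappa$ for $k+M$ steps is feasible and costs at most $\gamma_{k+M}\lmin(x)$.
The second claim follows in this case, and it is trivial if $\lmin(x)>\epsilon$.
\end{proof}

Next, we ask how expensive a prediction must be if one more step of horizon raises the value by $d\geq0$.
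Starting from $S_0:=0$, define for $j\in\I_{[1,H-1]}$
\begin{equation}\label{eq:lambda}
\lambda_j(d):=\begin{cases}
\min\Big\{\epsilon,\ \dfrac{d}{C\rho^j}\Big\},& j\leq M,\\[2ex]
\min\Big\{\epsilon,\ \dfrac{d+S_{j-1}(d)}{\gamma_{j+1}-1}\Big\},& j>M,
\end{cases}
\qquad S_j(d):=S_{j-1}(d)+\lambda_j(d).
\end{equation}
These functions are concave, nondecreasing and piecewise linear, and they vanish at $0$.
The formula for $g_{j+1}^{-1}$ gives
\begin{equation}\label{eq:ident}
\lambda_j(d)=\sigma_{j+1}\big(d+S_j(d)\big),\qquad j>M.
\end{equation}

\begin{prop}\label{prop:key}
Let Assumption~\ref{ass:fb} hold, and let $k\in\I_{[0,N-1]}$ and $d>0$.
Suppose that $V_{k,M}(x)<\infty$ and $V_{k+1,M}(x)\geq V_{k,M}(x)+d$, where $V_{k+1,M}(x)=\infty$ is allowed.
Then
\[
\lmin(x)\geq\lambda_{k+M}(d),\qquad V_{k,M}(x)\geq S_{k+M}(d).
\]
\end{prop}
\begin{proof}
We use induction on $k$.
For $k=0$, write $z_i=\phi(i,x)$.
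We claim that $\lmin(z_{M-j})\geq\lambda_j(d)$ for $j\in\I_{[1,M]}$.
This is clear if $\lmin(z_{M-j})>\epsilon$.
Otherwise, Assumption~\ref{ass:fb} at $z_{M-j}$ gives $(z_M,\kappa(z_M))\in\mathbb Z$.
Hence $M+1$ steps of $\kappa$ from $x$ are feasible, and
\[
d\leq V_{1,M}(x)-V_{0,M}(x)\leq\ell_\kappa(z_M)\leq C\rho^j\lmin(z_{M-j}).
\]
This proves the claim.
Taking $j=M$ gives the first assertion, and summing over $j$ gives the second.

For $k\geq1$, put $j=k+M$.
Let $u$ be a minimizer for $V_{k,M}(x)$, and let $x^+=f(x,u)$.
Then $V_{k,M}(x)=\ell(x,u)+V_{k-1,M}(x^+)$ and $V_{k+1,M}(x)\leq\ell(x,u)+V_{k,M}(x^+)$.
So $x^+$ satisfies the hypothesis with $k-1$, and by induction
\begin{equation}\label{eq:ind}
V_{k,M}(x)\geq\lmin(x)+S_{j-1}(d).
\end{equation}
If $\lmin(x)\leq\epsilon$, Proposition~\ref{prop:basic} yields
\[
\gamma_{j+1}\lmin(x)\geq V_{k+1,M}(x)\geq\lmin(x)+S_{j-1}(d)+d.
\]
Thus $\lmin(x)\geq\lambda_j(d)$, which also holds if $\lmin(x)>\epsilon$.
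Inserting this in \eqref{eq:ind} completes the induction.
\end{proof}

To compare $V_{N,M}$ with $V_\infty$, define
\begin{equation}\label{eq:L}
L(v):=v-(g_M\circ g_{M+1}\circ\dots\circ g_H)(v),\qquad v\geq0.
\end{equation}
This function is continuous and concave.
It satisfies $L(0)=0$ and $0<L(v)\leq\min\{v,(N+1)\epsilon\}$ for $v>0$.
The next bound is in the spirit of the value-iteration estimates of \citet{lr} and \citet{gr}.

\begin{prop}\label{prop:L}
Let Assumption~\ref{ass:fb} hold.
Then $V_\infty(x)\geq L(v)$ for every real $v$ with $0\leq v\leq V_{N,M}(x)$.
\end{prop}
\begin{proof}
Take any infinite trajectory $(z_k,u_k)$ from $x$ that satisfies the constraints, and let $r_k:=v-\sum_{i<k}\ell(z_i,u_i)$.
By \eqref{eq:DP}, $r_k\leq V_{N-k,M}(z_k)$ for $k\in\I_{[0,N]}$.
Proposition~\ref{prop:basic} gives $\ell(z_k,u_k)\geq\sigma_{H-k}(r_k)$, that is, $r_{k+1}\leq g_{H-k}(r_k)$.
By monotonicity, the first $N+1$ stage costs sum to $v-r_{N+1}\geq L(v)$.
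\end{proof}

\subsection{Closed-loop guarantees}
Write $\lambda:=\lambda_{H-1}$ and $S:=S_{H-1}$.
As long as no minimum in \eqref{eq:lambda} reaches $\epsilon$, the recursion is linear.
In that range, $S_M(d)=d/c_M$, and each further step multiplies $d+S_{j-1}(d)$ by $\gamma_{j+1}/(\gamma_{j+1}-1)$.
Hence $S(d)<\epsilon$ implies $\lambda(d)=\theta d$, where
\begin{equation}\label{eq:theta}
\theta:=\frac1{C\rho^M}\quad\text{if }N=1,\qquad
\theta:=\frac{1+1/c_M}{\gamma_H}\prod_{k=M+2}^{H}\frac{\gamma_k}{\gamma_k-1}\quad\text{if }N\geq2.
\end{equation}
If $\theta>1$, the bounded concave function $\lambda$ has a unique positive fixed point $d^\star$.
Moreover, $\lambda(d)>d$ on $(0,d^\star)$ and $\lambda(d)<d$ for $d>d^\star$.
If $\theta\leq1$, we set $d^\star:=0$.
The \emph{critical level} $V^\star$ is defined by
\begin{equation}\label{eq:Vstar}
W^\star:=S(d^\star),\qquad V^\star:=g_H^{-1}(W^\star).
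\end{equation}
If $\theta>1$, then $\lambda(d^\star)\neq\theta d^\star$, and therefore $V^\star>W^\star\geq\epsilon$.

Suppose now that $\theta>1$.
Since $S$ is concave and nondecreasing, it is strictly increasing wherever it is below $W^\star$.
So for $w\in[0,W^\star)$ there is a unique $D(w)\in[0,d^\star)$ with $S(D(w))=w$, and $S(d)>w$ for all $d>D(w)$.
For $w\in[0,W^\star)$ and $v\in[0,V^\star)$, define
\begin{equation}\label{eq:EJ}
\begin{aligned}
\Psi(w)&:=w+D(w)-\lambda(D(w)),&\qquad E(w)&:=\sum_{t=0}^\infty D(\Psi^t(w)),\\
P(w)&:=w+E(w),& J(v)&:=v+E(g_H(v)).
\end{aligned}
\end{equation}

\begin{lem}\label{lem:scalar}
Let $\theta>1$.
Then $0\leq\Psi(w)<w$ on $(0,W^\star)$.
The functions $D,\Psi,E,P,J$ are finite, convex and nondecreasing, and they vanish at $0$.
Furthermore,
\begin{equation}\label{eq:Psum}
E=D+E\circ\Psi,\qquad P(w)=\sum_{t=0}^\infty\lambda\big(D(\Psi^t(w))\big).
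\end{equation}
The function $E(w)-w/(\theta-1)$ is nondecreasing and vanishes on $[0,\epsilon)$.
\end{lem}
\begin{proof}
As the inverse of an increasing concave function, $D$ is increasing and convex.
The identity $\Psi=D+S_{H-2}\circ D$ shows that $\Psi$ is nonnegative and nondecreasing.
For $w>0$ we have $0<D(w)<d^\star$, so $\Psi(w)<w$.

If $N\geq2$, then \eqref{eq:ident} gives
\begin{equation}\label{eq:Psig}
\Psi(w)=g_H(w+D(w)),
\end{equation}
which is convex.
If $N=1$, then $\lambda=\lambda_M$ is the first of $\lambda_1,\dots,\lambda_M$ to reach $\epsilon$.
Until it does, $\Psi$ is linear with slope below $1$.
Afterwards $\Psi(w)=w+D(w)-\epsilon$, which is convex with slopes above $1$.
So $\Psi$ is convex in this case too.

For $w>0$ and $w_t:=\Psi^t(w)$, convexity gives $w_t\leq(\Psi(w)/w)^tw$ and $D(w_t)\leq w_tD(w)/w$.
Hence the series for $E$ converges.
The functions $E,P,J$ inherit convexity and monotonicity, and the first identity in \eqref{eq:Psum} is immediate.
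Summing $w_t-w_{t+1}=\lambda(D(w_t))-D(w_t)$ proves the second.
It follows that
\[
(\theta-1)E(w)-w=\sum_{t=0}^\infty\big[\theta D(w_t)-\lambda(D(w_t))\big].
\]
The map $d\mapsto\theta d-\lambda(d)$ is nondecreasing, because $\lambda$ is concave with initial slope $\theta$.
It vanishes when $S(d)<\epsilon$.
This gives the last claim.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:cost}--\ref{ass:fb} hold.
Let $N,M\in\I_{\geq1}$ satisfy $\theta>1$, and let $0<\Vb<V^\star$.
For every $x_0\in\mathbb X_{\Vb}$ and every choice of minimizers, the MPC problem is feasible at all times and the constraints are satisfied.
The origin is asymptotically stable, and its region of attraction contains $\mathbb X_{\Vb}$.
Moreover,
\begin{equation}\label{eq:perf}
\Jcl(x_0)\leq J\big(V_{N,M}(x_0)\big)\leq\frac{V_{N,M}(x_0)}{\epsilon^\star}\leq\frac{V_\infty(x_0)}{\alpha^\star},
\end{equation}
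where $\epsilon^\star:=\Vb/J(\Vb)\in(0,1]$ and $\alpha^\star:=L(\Vb)/J(\Vb)\in(0,1]$.
\end{thm}
\begin{proof}
Let $W:=V_{N-1,M}$.
Part~I shows that $P\circ W$ decreases by at least the stage cost while $W<W^\star$.
Part~II derives feasibility and \eqref{eq:perf}, and Part~III derives stability.

\textbf{Part I:}
Consider a state $x$ with $w:=W(x)<W^\star$.
If $V_{N,M}(x)>w+D(w)$, Proposition~\ref{prop:key} would apply with $k=N-1$ and some $d>D(w)$.
This would give $w\geq S(d)>w$, a contradiction.
Therefore the MPC problem is feasible at $x$, and
\[
d:=V_{N,M}(x)-w\leq D(w),
\]
where $d$ may be negative.
Let $u$ be the applied input, $a:=\ell(x,u)$ and $w^+:=W(f(x,u))$.
By \eqref{eq:DP}, $w^+=w+d-a$.
We claim that
\begin{equation}\label{eq:step}
w^+\leq w,\qquad d+E(w^+)\leq E(w).
\end{equation}

If $N\geq2$, Proposition~\ref{prop:basic} and \eqref{eq:Psig} give $w^+\leq g_H(w+d)\leq\Psi(w)$.
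If $N=1$ and $a\geq\epsilon$, then $a\geq\lambda(D(w))$, and again $w^+\leq\Psi(w)$.
In both cases, $w^+\leq w$ and
\[
d+E(w^+)\leq D(w)+E(\Psi(w))=E(w).
\]

The remaining case is $N=1$ and $a<\epsilon$.
Here $a\geq\theta d$.
This is trivial for $d\leq0$, and for $d>0$ it follows from $a\geq\lambda(d)=\min\{\epsilon,\theta d\}$ (Proposition~\ref{prop:key}).
Thus $w-w^+=a-d\geq\max\{0,(\theta-1)d\}$.
The last claim of Lemma~\ref{lem:scalar} now gives $E(w)-E(w^+)\geq(w-w^+)/(\theta-1)\geq d$.

This proves \eqref{eq:step}.
Since $a+w^+=w+d$, we obtain
\begin{equation}\label{eq:decr}
\ell(x,u)+P\big(W(f(x,u))\big)\leq P(W(x)).
\end{equation}

\textbf{Part II:}
Let $v:=V_{N,M}(x_0)\leq\Vb$ and $\overline w:=g_H(\Vb)<W^\star$.
By Proposition~\ref{prop:basic},
\[
w_1:=W(x(1))=v-\ell(x_0,u(0))\leq g_H(v)\leq\overline w.
\]
By Part~I and induction, $W(x(t))\leq\overline w$ and the problem is feasible for all $t\geq1$.
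In particular, the constraints hold.
Summing \eqref{eq:decr} over $t\geq1$ yields
\[
\Jcl(x_0)\leq\ell(x_0,u(0))+P(w_1)=v+E(w_1)\leq J(v).
\]
Convexity of $J$ gives $J(v)\leq vJ(\Vb)/\Vb$.
Proposition~\ref{prop:L} and concavity of $L$ give $V_\infty(x_0)\geq L(v)\geq vL(\Vb)/\Vb$.
Together these prove \eqref{eq:perf}.
The constants lie in $(0,1]$ because $0<L(\Vb)\leq\Vb\leq J(\Vb)$.

\textbf{Part III:}
Near the origin, $V_{N,M}(x_0)\leq\gamma\overline\alpha(\|x_0\|)$.
So $\mathbb X_{\Vb}$ is a neighbourhood of the origin, and \eqref{eq:perf} gives $\underline\alpha(\|x(t)\|)\leq\gamma\overline\alpha(\|x_0\|)/\epsilon^\star$ for small $x_0$ and all $t$.
This is Lyapunov stability.
For $t\geq1$, convexity of $P$ and Proposition~\ref{prop:basic} give
\[
\lmin(x(t))\leq P(W(x(t)))\leq\frac{P(\overline w)}{\overline w}\max\{\gamma,\overline w/\epsilon\}\,\lmin(x(t)).
\]
By \eqref{eq:decr}, $P(W(x(t)))$ therefore decays geometrically, at a rate independent of $x_0\in\mathbb X_{\Vb}$.
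Assumption~\ref{ass:cost} then gives $x(t)\to0$.
\end{proof}

\subsection{Sharpness}
Call a system \emph{elementary} if $n=2$, $m=1$, the maps $f$ and $\kappa$ are $C^\infty$, $\ell(x,u)=\|x\|^2+u^2$, $\mathbb U$ is an interval, $\mathbb Z=\mathbb R^2\times\mathbb U$, and all conditions of Section~2 hold with the given $C,\rho,\epsilon$.

\begin{thm}\label{thm:sharp}
Fix $C\geq1$, $\rho\in(0,1)$, $\epsilon>0$, $N,M\in\I_{\geq1}$ and $\Vb,\eta>0$.
In each of the cases below, there are an elementary system and a state $x_0$ with
\[
V_{N,M}(x_0)\leq\Vb,\qquad V_\infty(x_0)\leq L(\Vb)+\eta,
\]
such that the stated property holds for every choice of minimizers.
\begin{enumerate}
\item[(a)] If $\theta\neq1$ and $\Vb>V^\star$, then $\inf_{t\geq0}\|x(t)\|>0$.
\item[(b)] If $\theta>1$ and $\Vb<V^\star$, then $\Jcl(x_0)\geq J(\Vb)-\eta$.
\item[(c)] If $\theta=1$, then $\Jcl(x_0)\geq1/\eta$.
\end{enumerate}
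\end{thm}

By (a) and (c), the conclusions of Theorem~\ref{thm:main} extend to no level above $V^\star$.
By (b), the suprema of $\Jcl/V_{N,M}$ and $\Jcl/V_\infty$ over all systems and all nonzero $x_0\in\mathbb X_{\Vb}$ are exactly $1/\epsilon^\star$ and $1/\alpha^\star$.

The idea of realizing extremal cost sequences by a system is due to \citet{gruene}.
In our setting, the system must also contain the trajectories of $\kappa$ and an optimal infinite-horizon trajectory, and it must be smooth.
We first describe it by a graph.

A \emph{cost graph} is a finite directed multigraph with a distinguished node $o$.
Each node $i\neq o$ has a \emph{size} $s_i>0$ and exactly one outgoing \emph{$\kappa$-edge}, which leads to a node $\pi(i)$ and has cost $b_i\geq s_i$.
It may also have outgoing \emph{free edges}, each of cost $s_i$.
The only edge leaving $o$ is a $\kappa$-edge to itself with cost $b_o=0$.
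We require that the $\kappa$-edges lead from every node to $o$, and that
\begin{equation}\label{eq:graph}
b_{\pi^k(i)}\leq C\rho^ks_i\quad\text{for all }k\in\I_{\geq0}\text{ and all }i\neq o\text{ with }s_i<\epsilon.
\end{equation}
Paths may repeat nodes, and their cost is the sum of their edge costs.
A \emph{plan} is a path with $H$ edges, of which the last $M$ are $\kappa$-edges.

\begin{lem}\label{lem:real}
For every cost graph and every $\eta>0$, there are an elementary system and points $p_i$, $i\neq o$, with $\|p_i\|^2\geq s_i$ and the following properties, where $\mathcal R_i:=\{\tau p_i\mid\tau\geq1\}$.
\begin{enumerate}
\item[(i)] $V_{N,M}(p_i)$ is at most $\eta$ plus the cost of a cheapest plan from $i$. Likewise, $V_\infty(p_i)$ is at most $\eta$ plus the cost of a cheapest path from $i$ to $o$.
\item[(ii)] If the first edge of every cheapest plan from $i$ ends at $j\neq o$, then every MPC input moves every state in $\mathcal R_i$ into $\mathcal R_j$.
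\end{enumerate}
\end{lem}
\begin{proof}
\textbf{Part I (construction):}
Let $q$ be the number of nodes, and let $m_i$ be the number of $\kappa$-edges needed to reach $o$ from $i$.
For a small $\delta>0$, put $\delta_i:=\frac\delta2(\rho/2)^{q-m_i}$.
Then $2\delta_i\leq\delta$, and $2\delta_j\leq\rho^k\delta_i$ whenever $j=\pi^k(i)\neq o$ with $k\geq1$.

To each node $i$, including $o$, assign a unit vector $\nu_i\in\mathbb R^2$ and an open sector around it, with the sectors pairwise disjoint.
Put $p_i:=\sqrt{s_i+2\delta_i}\,\nu_i$ for $i\neq o$.
Put $p_o:=0$ and $\mathcal R_o:=\{\tau\nu_o\mid\tau\geq0\}$.
For $i\neq o$, let $O_i$ be the part of the sector of $i$ where $\|x\|^2>s_i+\delta_i$.
The closed ray $\mathcal R_i$ lies in the open set $O_i$.
So there are smooth functions $\chi_i,\tilde\chi_i:\mathbb R^2\to[0,1]$ supported in $O_i$, with $\chi_i=1$ on $\mathcal R_i$ and $\tilde\chi_i=1$ on the support of $\chi_i$.

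Assign an input $u_e$ to each edge $e$ leaving $i\neq o$.
The $\kappa$-edge gets $\kappa_i:=\sqrt{b_i-s_i}$, and the free edges get distinct values in $[-\sqrt\delta,0)$.
Choose open intervals $I_e\ni u_e$ on which $|u^2-u_e^2|\leq\delta$, with disjoint closures for edges leaving the same node.
Let $\mathbb U$ be a compact interval containing $0$ and all $u_e$ in its interior.

Fix a constant $K$ that exceeds all $\|p_j\|^2$ and exceeds the cost of every plan by more than $2H\delta$.
Choose smooth curves $h_i:\mathbb R\to\mathbb R^2$ such that
\begin{itemize}
\item $h_i(u_e)=p_j$ and $h_i(I_e)\subset\mathcal R_j$ for each edge $e$ from $i$ to $j$;
\item $\|h_i(u)\|^2=K$ for all $u$ outside these intervals.
\end{itemize}
Such curves are obtained in polar coordinates.
On $I_e$, the angle is that of $\nu_j$, and the radius dips from $\sqrt K$ to its minimum $\|p_j\|$ at $u_e$.
The angle changes only between the intervals.
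Finally, define
\[
f(x,u):=\sum_{i\neq o}\chi_i(x)h_i(u),\qquad \kappa(x):=\sum_{i\neq o}\tilde\chi_i(x)\kappa_i.
\]

\textbf{Part II (assumptions):}
We have $f(0,0)=0$ and $\lmin(x)=\|x\|^2$, so only the decay bound in Assumption~\ref{ass:fb} needs to be checked.
Let $\|x\|^2\leq\epsilon$.
If $x$ lies in no $O_i$, then $\kappa(x)=0$ and the next state is $0$, so the bound holds.

If $x\in O_i$, then $s_i<s_i+\delta_i<\|x\|^2\leq\epsilon$, and \eqref{eq:graph} applies to $i$.
For $k=0$, we get $\ell_\kappa(x)\leq\|x\|^2+b_i-s_i\leq C\|x\|^2$.
For $y$ in the sector of a node $j\neq o$, we have $f(y,\kappa(y))=\chi_j(y)p_{\pi(j)}$.
Hence, for $k\geq1$, the state $\phi(k,x)$ lies on the segment from $0$ to $p_j$, where $j=\pi^k(i)$.
Its stage cost is $0$ if $j=o$.
Otherwise it is at most
\[
\|p_j\|^2+\kappa_j^2=b_j+2\delta_j\leq C\rho^k(s_i+\delta_i)\leq C\rho^k\|x\|^2.
\]

\textbf{Part III (optimal inputs):}
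Any path of the graph is traced through the points $p_j$ by the inputs $u_e$, with input $0$ at $o$.
Each stage cost exceeds the edge cost by at most $2\delta$.
Thus $V_{N,M}(p_i)\leq\mu_i+2H\delta<K$, where $\mu_i$ is the cost of a cheapest plan from $i$.
A cheapest path to $o$ can be taken with fewer than $q$ edges.
So (i) holds for small $\delta$.

Now let $(z_k,u_k)$, $k\in\I_{[0,H-1]}$, be an optimal prediction from $z_0=p_i$, including its tail.
Then $\|z_k\|^2<K$ for all these $k$.
Suppose that $z_k\in\mathcal R_j$ with $j\neq o$.
If $k<N$, then $\|h_j(u_k)\|^2=\|z_{k+1}\|^2<K$, so $u_k\in I_e$ for some edge $e$ leaving $j$.
If $k\geq N$, then $u_k=\kappa_j$, which selects the $\kappa$-edge.
In both cases, the next state lies on the ray of the end node of that edge, and the stage cost is at least the edge cost minus $\delta$.
If $z_k\in\mathcal R_o$, the next state is $0$.

By induction, the prediction follows a plan of cost at most $\mu_i+3H\delta$.
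There are finitely many plans, so for small $\delta$ this plan is a cheapest one.
This proves (ii) at $p_i$.
For any other $x\in\mathcal R_i$, we have $f(x,\cdot)=f(p_i,\cdot)$.
The objective therefore changes only by the constant $\|x\|^2-\|p_i\|^2$, and the minimizers are the same.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Part~I builds two kinds of blocks, Part~II links them, and Part~III treats the three cases.

\textbf{Part I:}
Call a node \emph{plain} if its size equals the cost of its $\kappa$-edge.
For $k\in\I_{\geq1}$ and $r>0$, a \emph{$(k,r)$-guard} is a node of size $\sigma_k(r)$ whose $\kappa$-path runs to $o$ through $k-1$ new plain nodes without free edges.
The edges of this path have costs $C\rho^ir/\gamma_k$, $i\in\I_{[0,k-1]}$, which sum to $r$.
The guard satisfies \eqref{eq:graph}, because its size is $r/\gamma_k$ whenever it is below $\epsilon$.
The new plain nodes satisfy \eqref{eq:graph} because $C\geq1$.

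\emph{Start block.}
Let $r_0:=\Vb$ and $r_{k+1}:=g_{H-k}(r_k)$, so that $r_k>0$ for $k\leq N$.
For $k\in\I_{[0,N]}$, let $\xi_k$ be an $(H-k,r_k)$-guard.
Add the free edges $\xi_0\to\xi_1\to\dots\to\xi_N\to o$.
This path costs $\Vb-r_{N+1}=L(\Vb)$.
A plan from $\xi_0$ within the block takes some number $k\leq N$ of free edges and then $H-k$ $\kappa$-edges.
Hence it costs exactly $(\Vb-r_k)+r_k=\Vb$.

\emph{Decoy block with parameter $d>0$.}
Let $y_0$ be plain, with size $d$ and $\pi(y_0)=o$.
For $j\in\I_{[1,M]}$, let $y_j$ be plain, with size $\lambda_j(d)$ and $\pi(y_j)=y_{j-1}$.
These nodes satisfy \eqref{eq:graph}.
Indeed, $\lambda_j(d)<\epsilon$ implies $d=C\rho^j\lambda_j(d)$ and $\lambda_{j-k}(d)\leq\rho^k\lambda_j(d)$ for $0\leq k<j$.
For $j\in\I_{[M+1,H-1]}$, let $y_j$ be a $(j+1,d+S_j(d))$-guard with a free edge to $y_{j-1}$.
By \eqref{eq:ident}, its size is $\lambda_j(d)$.

The \emph{root} of the block is $y_{H-1}$, and it has size $\lambda(d)$.
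By induction on $j$, every path within the block that starts at $y_j$ and has $j+1$ edges costs $d+S_j(d)$.
In particular, every plan from the root within the block costs $d+S(d)$.
On the other hand, the path $y_{H-1}\to\dots\to y_0$ has $H-1$ edges, ends with $M$ $\kappa$-edges, and costs only $S(d)$.

\textbf{Part II:}
Suppose that $d_1,\dots,d_T>0$ satisfy
\begin{equation}\label{eq:link}
S(d_1)<g_H(\Vb),\qquad \lambda(d_t)+S(d_{t+1})<d_t+S(d_t),\quad t\in\I_{[1,T-1]}.
\end{equation}
Take the start block and one decoy block for each $d_t$, all sharing the node $o$.
Add free edges, called \emph{links}, from $\xi_0$ to the first root and from each root to the next.
Links do not affect \eqref{eq:graph}.

From $\xi_0$, there is a plan that starts with the link and costs $\sigma_H(\Vb)+S(d_1)<\Vb$.
Every plan that starts with another edge stays in the start block and costs $\Vb$.
From the $t$-th root, $t<T$, there is a plan that starts with the link and costs $\lambda(d_t)+S(d_{t+1})$.
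Every plan that starts with another edge stays in its block and costs $d_t+S(d_t)$, which is more.
So at each of these nodes, all cheapest plans start with the link.

Apply Lemma~\ref{lem:real} with a sufficiently small tolerance, and let $x_0:=p_{\xi_0}$.
Then $V_{N,M}(x_0)\leq\Vb$ and $V_\infty(x_0)\leq L(\Vb)+\eta$.
The closed loop visits the rays of the $T$ roots in order, and thus
\begin{equation}\label{eq:lower}
\Jcl(x_0)\geq\sigma_H(\Vb)+\sum_{t=1}^T\lambda(d_t).
\end{equation}

\textbf{Part III:}
(a) Since $S(d^\star)=W^\star<g_H(\Vb)$, there is $d>d^\star$ with $S(d)<g_H(\Vb)$.
As $\theta\neq1$, we have $\lambda(d)<d$.
Use a single decoy block with parameter $d$, and add a further link from its root to itself.
Because $\lambda(d)+S(d)<d+S(d)$, the argument of Part~II shows that all cheapest plans from the root start with this loop.
The closed loop therefore stays on the ray of the root, and $\|x(t)\|^2\geq\lambda(d)>0$ for all $t\geq1$.

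(b) For $\tau\in(0,1)$, let $w_1:=\tau g_H(\Vb)$, $w_{t+1}:=\tau\Psi(w_t)$ and $d_t:=D(w_t)$.
These numbers are positive because $\Psi\geq D$, and \eqref{eq:link} holds.
Let first $\tau\to1$ and then $T\to\infty$.
By continuity and \eqref{eq:Psum}, the right-hand side of \eqref{eq:lower} tends to $\sigma_H(\Vb)+P(g_H(\Vb))=J(\Vb)$.

(c) Choose $d>0$ with $S(d)<\min\{\epsilon,g_H(\Vb)\}$.
On $[0,d]$, the function $S$ is strictly increasing and $\lambda$ is the identity.
So any strictly decreasing sequence $d_t\in[d/2,d]$ satisfies \eqref{eq:link}.
Then \eqref{eq:lower} gives $\Jcl(x_0)\geq Td/2$, and $T$ is arbitrary.
\end{proof}

\subsection{Explicit formulas and discussion}
Let $\Delta:=\sum_{j\geq1}\max\{0,1-1/(C\rho^j)\}$.
Counting the nonzero terms gives $\Delta\leq\log C/\log(1/\rho)$.

\begin{cor}\label{cor:explicit}
Let Assumptions~\ref{ass:cost}--\ref{ass:fb} hold, and let $N,M\in\I_{\geq1}$.
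\begin{enumerate}
\item[(a)] If $\theta>1$ and $0<\Vb\leq\epsilon$, then $\Vb<V^\star$ and
\begin{equation}\label{eq:closed}
\epsilon^\star=\frac{\theta-1}{\theta-1/\gamma_H},\qquad
\alpha^\star=\epsilon^\star\bigg(1-\prod_{k=M}^{H}\Big(1-\frac1{\gamma_k}\Big)\bigg).
\end{equation}
\item[(b)] If $\theta>1$, the closed loop is feasible and converges from every $x_0$ with $V_\infty(x_0)<L(V^\star)$.
No larger constant than $L(V^\star)$ has this property for all systems.
\item[(c)] If $M\geq\gamma+\Delta$, then $\theta>1$ for every $N$, and
\[
V^\star=(N+M-\Delta)\epsilon,\qquad L(V^\star)=(N+1)\epsilon.
\]
\item[(d)] For $N=1$, we have $V^\star>0$ if and only if $C\rho^M<1$.
For $N=2$, we have $\theta<1$, and hence $V^\star=0$, whenever $C\geq4$ and $C^2\rho^M\geq2$.
\end{enumerate}
\end{cor}
\begin{proof}
(a) We showed after \eqref{eq:Vstar} that $V^\star>\epsilon$.
On $[0,\epsilon]$, we have $g_k(r)=(1-1/\gamma_k)r$, which determines $L$.
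Lemma~\ref{lem:scalar} gives $J(v)=v+(1-1/\gamma_H)v/(\theta-1)$ on this interval.

(b) If $V_\infty(x_0)<L(V^\star)$, Proposition~\ref{prop:L} gives $V_{N,M}(x_0)<V^\star$, so Theorem~\ref{thm:main} applies.
The second claim follows from Theorem~\ref{thm:sharp}(a) and the continuity of $L$.

(c) From $MC\rho^M<\gamma\leq M$ we get $C\rho^M<1$.
Hence $S_M(\epsilon)=(M-\Delta)\epsilon\geq\gamma\epsilon$.
For every $j\geq M$, the second entry of the minimum in \eqref{eq:lambda} therefore exceeds $\epsilon$ at $d=\epsilon$.
So $\lambda(d)=\epsilon$ for $d$ near $\epsilon$, which implies $\theta>1$ and $d^\star=\epsilon$.
It follows that $W^\star=(H-1-\Delta)\epsilon$ and $V^\star=W^\star+\epsilon$.
Since $V^\star-N\epsilon\geq\gamma\epsilon$, each of the $N+1$ maps in \eqref{eq:L} subtracts exactly $\epsilon$.

(d) The first claim follows from \eqref{eq:theta}.
For $N=2$, we have $\theta=(1+1/c_M)/(\gamma_{M+2}-1)$ and $1/c_M=\gamma_M/(C^2\rho^M)$.
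Under the stated conditions, $1+1/c_M\leq1+\gamma_M/2\leq\gamma_M-1<\gamma_{M+2}-1$.
\end{proof}

\begin{rem}[Comparison with earlier bounds]
The bounds \eqref{eq:oldN}--\eqref{eq:oldalpha} depend only on $C,\rho,\epsilon,N,M,\Vb$.
By Theorem~\ref{thm:sharp}, no bound of this kind can certify a level above $V^\star$ or, below that level, constants larger than $\epsilon^\star$ and $\alpha^\star$.

Under global assumptions, the closest result is that of \citet[Thms.~5--7]{kzg}, applied with $\epsilon_{\mathrm f}=c_M$ and $\gamma_{k,\mathrm f}=\gamma_{k+M}$.
For $N\geq2$, their analytic LP bound coincides with the value of $\epsilon^\star$ in \eqref{eq:closed}, so that formula is not new.
What is new is its exact counterpart on larger sublevel sets, the critical level, and the exact ratio to $V_\infty$.
To pass from $V_{N,M}$ to $V_\infty$, they use the factor $1+\gamma_M\rho_\gamma^N$.
The corresponding factor in \eqref{eq:closed} is at most $1/(1-\rho_\gamma^{N+1})$.
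For long tails and large $\gamma$, making this factor at most $2$ takes about $\gamma\log\gamma$ steps with their bound and about $\gamma\log2$ steps with ours.

For $N=1$, their analytic bound is positive only if $C^2\rho^M(\gamma_{M+1}-1)<\gamma_M$, while the exact condition is $C\rho^M<1$.
The latter inequality already appears as a relaxed CLF condition in \citet{ka}, and as a condition for weighted tails in \citet{k26}.
\end{rem}

\begin{rem}[Roles of the two horizons]
By Corollary~\ref{cor:explicit}(c), one step of a long tail raises the guaranteed level as much as one optimized step does.
Fix $N$, and suppose that $x_0$ can be steered admissibly in $N$ steps to a state from which $\kappa$ is admissible forever with finite total cost.
Then $V_{N,M}(x_0)$ is bounded in $M$, so Theorem~\ref{thm:main} applies to $x_0$ for all large $M$.
Measured by $V_\infty$, however, the guaranteed level never exceeds $(N+1)\epsilon$, whatever the tail length.

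By Corollary~\ref{cor:explicit}(d), if $C\geq4$ and $2/C\leq C\rho^M<1$, the guarantee holds for $N=1$ and is lost for $N=2$.
The reason can be seen in Proposition~\ref{prop:key}.
For $N=1$, the tail defining $W(x)$ starts at the current state.
An increase $d$ of the value then forces a current stage cost of at least $\min\{\epsilon,d/(C\rho^M)\}$.
For $N\geq2$, the prediction can first move cheaply to a state with a much larger stage cost.
\end{rem}

\section{Numerical example}
We evaluate the formulas for $C=6.9$, $\rho=0.93$ and $\epsilon=0.08$, the constants that \citet{ka} report for a four tank system.
They give $\gamma\approx98.57$ and $\Delta\approx14.41$.
Table~\ref{tab:num} compares the guarantees that follow from these three constants alone.
For their particular plant, \citet{ka} also computed sharper constants numerically, and neither column uses those.

\begin{table}[ht]
\centering
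\begin{tabular}{lcc}
\hline
Quantity & Bounds \eqref{eq:oldN}--\eqref{eq:oldalpha} & Exact worst case\\
\hline
Smallest $M$ for $N=1$ and $\Vb\leq\epsilon$ & $54$ & $27$\\
Supremal level for $N=5$, $M=120$ & $1.05\,\epsilon$ & $110.59\,\epsilon$\\
Ratio $\Jcl/V_\infty$ for $N=5$, $M=120$, $\Vb\leq\epsilon$ & $95.4$ & $17.0$\\
Ratio $\Jcl/V_\infty$ for $N=100$, $M=120$, $\Vb\leq\epsilon$ & $36.7$ & $1.56$\\
\hline
\end{tabular}
\caption{Guarantees for $C=6.9$ and $\rho=0.93$ (rounded).}
\label{tab:num}
\end{table}

For $M=27$, formula \eqref{eq:theta} gives $\theta>1$ exactly for $N=1$ and for $N\geq194$.
With $N=1$, the critical level is $V^\star\approx12.74\,\epsilon$.
For each $N\in\I_{[2,193]}$ and each $\Vb>0$, some elementary system with the same constants fails to converge from a state in $\mathbb X_{\Vb}$.
This is a statement about the class of systems, and the tank itself may behave better.

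\section{Conclusion}
For MPC with an unweighted finite-tail cost, a positive definite stage cost and a local exponential decay bound on the feedback, we determined the supremal guaranteed level and the worst-case closed-loop cost below it.
The bounds are approached by smooth planar systems with quadratic costs and no state constraints.
Better guarantees for this controller therefore require more information about the plant, such as linearity, convexity or bounds on derivatives.
We did not treat weighted tails or the boundary level $\Vb=V^\star$.
For $\theta=1$, we excluded a uniform performance bound but did not decide stability alone.

\end{document}
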